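# Instance-optimal sensitivity sketches for differentially private join queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A private join count is usually released by adding noise scaled to a smooth upper bound on its local sensitivity. Zhang, Liu and Yin proposed reading this bound from small sketches built separately for each relation. We determine, database by database, how little noise this approach can achieve.

For every join without self-joins, we give a linear sketch of size polynomial in $s$, $1/\epsilon$ and the logarithm of the domain size. It yields pure differential privacy, and its noise is within a constant factor of that of every mechanism calibrated from $s$-bit streaming sketches. The competitor may be designed for the given database, and is charged its largest noise on a renamed sub-database.

For summaries built by arbitrary offline computation, we prove a dichotomy. If fixing the attributes of any one private relation breaks all cycles, one summary is optimal up to a polynomial in the same parameters. Otherwise every small summary loses a factor polynomial in the database size.

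## 1. Introduction

The noise in a differentially private answer must hide the effect of one tuple. In a multi-way join, that effect depends on how the other relations fit together. Residual sensitivity (RS) [3] measures it by evaluating sub-joins, which is accurate but slow. Elastic sensitivity (ES) [2] multiplies a few stored frequencies, which is fast but can be far too large.

Zhang, Liu and Yin [1] suggested a middle course. Each relation is compressed in advance, and the noise added to the exact answer is calibrated from the compressed relations alone. They used AGMS sketches and compared the result with ES and RS experimentally. This leaves open what one should store, and how small the noise can then be.

**Example 1.** Consider $R_1(A)\Join R_2(A,B)\Join R_3(B)$ with $N$ tuples per relation and sketches of $s$ bits.

1. Suppose all join values are keys. The sensitivity is at most 1. Yet a streaming sketch cannot exclude that some tuple occurs about $\sqrt{N/s}$ times in $R_1$, and another as often in $R_2$. Nor can it exclude that these two tuples join. We will see that this forces noise of order $N/s$.
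2. Suppose $R_1$ uses only the value $a$ of $A$, and $R_2$ uses only $a'\ne a$. A tiny sketch now certifies that $R_1\Join R_2$ is empty, although the frequencies are huge.
3. An offline summary can exclude repeated tuples. It still cannot exclude that a dense part of one relation lines up with a dense part of another.

A general database mixes these situations at many scales, and a sketch could exploit any structure in it. We show that only two things matter: the identities of a few frequent values, and one kind of statistic about the remaining values. The statistic is the $\ell_2$ norm for streaming sketches, and the weight of the heaviest box of each shape for offline ones.

Our contributions are as follows.

- **Streaming sketches (Theorem 1).** For every join, cyclic or not, an efficient linear sketch called Norm-SE is instance-optimal up to a constant factor in the noise and a polynomial increase in size.
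- **Offline sketches (Theorem 2).** For residually acyclic joins, which include chains, stars and cycles, a deterministic summary called Box-SE is instance-optimal up to polynomial factors in both size and noise. For sketches of polylogarithmic size, these factors are polylogarithmic.
- **A matching impossibility (Theorem 3).** No other join has such an offline summary.

Section 2 reviews related work and Section 3 defines the model. Section 4 presents the methods and proofs. Section 5 compares them with existing sensitivities, and Section 6 concludes.

## 2. Related Works

Smooth sensitivity is due to Nissim, Raskhodnikova and Smith [5]. Dong and Yi [3, 4] introduced RS and proved it neighborhood-optimal when the whole database is available. Our benchmark adapts the comparison with sub-databases used in [6, 7].

Approximate smooth sensitivity was used for subgraph counts in [8]. Other work makes approximation algorithms private [9, 10], samples join results [11], or releases private sketches [12]. These results do not identify the best noise that can be calibrated from summaries of a given size.

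AGMS sketches estimate a join size with error proportional to a product of $\ell_2$ norms, and worst-case lower bounds are known [13, 14]. Partitioning the domain [14] or removing frequent values [15] helps on skewed data. Pessimistic cardinality estimation uses hash partitions [16], degree sequences [17], their norms [18], and optimized partitions [19]. When such a bound is proved tight, it is tight for the chosen statistics. Our comparison ranges over all statistics of a given size, and we know of no earlier result of this kind for joins.

We borrow several tools. Statistics kept per hash cell appear in [16]. The decomposition into spread sets comes from work on sunflowers [20, 21]. Hiding a repeated item in a stream is the set-disjointness argument of [22, 23]. The new step is to carry out such hiding inside an arbitrary database, in several relations at once, and to match the outcome by a smooth quantity that can be sketched.

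## 3. Preliminaries

Fix a natural join $q=R_1\Join\dots\Join R_m$ without self-joins, and a nonempty set $P\subseteq[m]$ of private relations. Non-join attributes are projected away, so relations are bags. Constants $c,C$ and asymptotic notation depend only on $q$. Logarithms are binary.

| Notation | Meaning |
|---|---|
| $V$, $r$ | The set of join attributes, and its size |
| $X_i$ | The attributes of $R_i$ (nonempty) |
| $d_A\ge2$ | The number of relations containing attribute $A$ |
| $R_i(t)$ | The multiplicity of tuple $t$ |
| $Q(I)$ | The join size on database $I$ |
| $s$, $\Lambda$ | The competitor's size, and $\Lambda=s\epsilon^{-1}\log u$ |

Every attribute has domain $[u]$, and values of different attributes are regarded as different. We assume that $N$ is sufficiently large, $u\ge N^3$ and $2/N\le\epsilon\le1$. Mechanisms accept up to $3N$ tuples per relation. Their accuracy is compared on databases $I$ with at most $N$ tuples per relation.

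### 3.1. Differential Privacy

Each relation is presented as a sequence. Two databases are neighbors if one arises from the other by inserting a tuple into a private relation. A mechanism $M$ is $(\epsilon,\delta)$-DP if
$$\Pr[M(I)\in O]\le e^\epsilon\Pr[M(I')\in O]+\delta$$
for all neighbors $I,I'$ and all events $O$. It is $\epsilon$-DP if $\delta=0$.

**Definition 1 (Sketch mechanism).** A sketch mechanism of size $s$ draws a secret random seed. It computes a summary $\sigma_i$ of at most $s$ bits from each $R_i$ and the seed. It releases $Q(I)+Z$, where $Z$ is a function of the summaries and the seed, and $\Pr[Z\ge0]\ge1/2$ on every database.

The mechanism is *offline* if the computation of $\sigma_i$ is unrestricted. It is *streaming* if $\sigma_i$ is the final state of an algorithm whose number of passes times its memory in bits is at most $s$. A *competitor* is a sketch mechanism that is $(\epsilon,\delta)$-DP with $\delta\le\epsilon e^{-2m}/(8m)$.

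**Definition 2 (Benchmark).** Write $J\sqsubseteq I$ if $J$ arises from $I$ by deleting tuples, reordering, and renaming values injectively. The renaming is the same in all relations. Put
$$\mathrm{err}(M,I)=\mathbb E|Z|,\qquad \mathrm{err}^*(M,I)=\max_{J\sqsubseteq I}\mathrm{err}(M,J).$$

A competitor may have $I$ built into it, and the maximum prevents it from merely recognizing $I$. If its noise ignores names and order and does not grow under deletions, as with ES and RS, then $\mathrm{err}^*=\mathrm{err}$.

### 3.2. Sensitivity

For $E\subseteq[m]$, an attribute is *internal* if every relation containing it lies in $E$. The other attributes of relations in $E$ form the boundary $\partial E$. Let $g_E(y)$ count the results of $\Join_{i\in E}R_i$ with boundary values $y$. Put $T_E=\max_y g_E(y)$, with $g_\emptyset=T_\emptyset=1$.

Suppose a tuple $t$ is inserted into $R_i$, where $i\in E$. Then $g_E(y)$ changes only if $y$ agrees with $t$, in which case
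$$g_E(y)\text{ increases by }g_{E-i}(y'),\qquad y'=(y\cup t)|_{\partial(E-i)}.\tag{1}$$
Hence the local sensitivity $LS(I)$, the largest change in $Q$ between $I$ and a neighbor, is at most $\max_{i\in P}T_{[m]-i}(I)$.

Put $\beta=\epsilon/20$. A *smooth bound* is a function $S\ge LS$ with $S(I')\le e^\beta S(I)$ for all neighbors. A minimum of smooth bounds is a smooth bound.

The first lemma combines known devices [5, 8, 9]. Let $S_{\max}=(3N)^m$.

**Lemma 1.** Let $S$ be a smooth bound. Suppose the summaries give an estimate $\hat S\in[e^{-\beta}S,e^\beta S]$, except with probability $\gamma=\beta S_{\max}^{-4}$ on each database. Then they support an $\epsilon$-DP sketch mechanism with error $O((S+1)/\epsilon)$.

*Proof.* Clip $S$ and $\hat S$ to $[1,S_{\max}]$, which preserves the hypotheses. Let $\zeta$ have density proportional to $1/(1+z^4)$. Release $Q+x\zeta/\beta$, where $x=S_{\max}$ with probability $1/S_{\max}$ and $x=\hat S$ otherwise. The error bound is immediate.

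Let $f_x$ be the output density for fixed $x$. Differentiation gives $|\partial\ln f_x/\partial Q|\le3\beta/x$ and $|\partial\ln f_x/\partial\ln x|\le3$. So the ideal density
$$f=(1-1/S_{\max})f_S+f_{S_{\max}}/S_{\max}$$
changes by a factor of at most $e^{6\beta}$ between neighbors.

When the estimate succeeds, $f_{\hat S}$ is within a factor $e^{3\beta}$ of $f_S$. In every case, $f_{\hat S}\le S_{\max}^3f_{S_{\max}}\le S_{\max}^4f$. The actual density therefore lies between $(1-\gamma)e^{-3\beta}f$ and $(e^{3\beta}+\beta)f$, so it is within a factor $e^{4\beta}$ of $f$. The privacy loss is at most $14\beta\le\epsilon$. ∎

Let $\mathcal E=\{E:\emptyset\ne[m]\setminus E\subseteq P\}$. Call a family of nonnegative functions $(\Psi_E)_{E\in\mathcal E}$ *stable* if it has two properties:

- $\Psi_E$ depends only on the relations in $E$.
- An insertion into $R_i$, for $i\in E\cap P$, raises $\Psi_E$ by an amount in $[0,\Psi_{E-i}]$.

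Following the construction of RS, define
$$\langle\Psi\rangle=\sum_{E\in\mathcal E}\beta^{-(m-|E|-1)}\Psi_E .$$

**Lemma 2.** If $\Psi$ is stable and $\Psi_E\ge T_E$ for all $E\in\mathcal E$, then $\langle\Psi\rangle$ is a smooth bound.

*Proof.* The terms with $|E|=m-1$ dominate $LS$. The weight of $E$ is $\beta$ times that of $E-i$. So an insertion into $R_i$ raises the sum by at most $\beta\langle\Psi\rangle$. ∎

The next lemma is our only use of the competitor's privacy. Put $\rho=e^{-2m}/4$.

**Lemma 3.** Let $M$ be a competitor and $E\in\mathcal E$.

(a) If $J$ has at most $2N$ tuples per relation, then $\Pr[Z(J)\ge\epsilon^{-(m-|E|)}T_E(J)]\ge\rho$.

(b) Let $J_0,J_1$ be random databases of that size. Suppose that $\Pr[J_0\sqsubseteq I]\ge1-\rho/4$ and that always $T_E(J_1)\ge\tau$. Suppose also that, for each seed, their summaries have total variation distance at most $\rho/4$. Then $\mathrm{err}^*(M,I)\ge\rho\tau/2$.

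*Proof.* (a) Take $y$ attaining $T_E(J)$ and extend it to all attributes. Add $\lceil1/\epsilon\rceil$ copies of the corresponding tuple to each relation outside $E$. This makes $k\le2m/\epsilon$ insertions and raises $Q$ by at least $\epsilon^{-(m-|E|)}T_E(J)$.

On the new database, the output is at least the new count with probability at least $1/2$. By group privacy, this event has probability at least $e^{-k\epsilon}/2-k\delta\ge\rho$ on $J$.

(b) By (a), with probability at least $\rho/2$ we have both $J_0\sqsubseteq I$ and $Z(J_0)\ge\tau$. Average over $J_0$. ∎

## 4. Sensitivity Estimation for Join Queries

Both methods partition values by their residues. For a prime $p$, a *cell* is a vector $b\in\mathbb Z_p^V$, and $R_i[b]$ is the part of $R_i$ congruent to $b$ on $X_i$.

We use the set $\mathcal P$ of the first $\ell$ primes, whose largest member is $p_{\max}=O(\ell\log\ell)$. Two distinct values of an attribute are congruent modulo at most $\log u$ primes.

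### 4.1. Cores and Petals

A *box* for $R_i$ is a product $\prod_{A\in X_i}D_A$ of sets of values. A *core* assigns values to some of these attributes. Several cores are *consistent* if they agree on common attributes.

A *flower* is a random box whose sides on the core attributes are the single core values. The values in its other sides are *petal values*. The flower is *$K$-spread* if each value is a petal value with probability at most $1/K$.

A random tuple is a flower with singleton sides. A set or bag of tuples is $K$-spread if a uniformly random member is. These notions occur only in the analysis.

**Lemma 4.** Every nonempty bag has a $K$-spread sub-bag containing at least a $K^{-r}$ fraction of it. Every set of at most $N$ tuples can be partitioned into $O(K^r\log N)$ $K$-spread sets.

*Proof.* Start with the empty core. While some non-core value occurs in more than a $1/K$ fraction of the current tuples, add it to the core and keep only those tuples. This happens at most $r$ times. For the partition, remove the resulting set and repeat. ∎

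Put $a=1/(4m^r)$.

**Lemma 5.** Let $K$ exceed a sufficiently large constant. For $i\in E$, let $\nu_i$ be $K$-spread distributions of tuples with consistent cores. Then there are disjoint sets of values $U_i$, containing no core value, such that for every $i$ a tuple from $\nu_i$ has all its petal values in $U_i$ with probability at least $a$.

*Proof.* There are at most $r$ core values. Assign every other value to an independent uniform index in $[m]$, and let $x_i$ be the probability in question.

A tuple has a core value among its petal values with probability at most $r/K\le1/2$. Hence $\mathbb Ex_i\ge2a$. Two independent tuples share a petal value with probability at most $r/K$, so $\operatorname{Var}x_i\le r/K$. Chebyshev's inequality gives $\Pr[x_i<a]<1/m$, and a union bound finishes the proof. ∎

A short summary knows little about the names of a random petal.

**Lemma 6.** Let $w=(w_v)$ have independent coordinates, and let $\sigma$ be an $s$-bit function of $w$. For a set $D$ of indices, let $\Delta(D)$ be the total variation distance between $(\sigma,w_D)$ and $(\sigma,w'_D)$, where $w'$ is an independent copy of $w$. If a random set $D$ contains each index with probability at most $1/K$, then $\mathbb E\Delta(D)\le\sqrt{s/K}$.

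*Proof.* Write $\mathrm I$ for mutual information. Independence and the chain rule give
$$\mathrm I(\sigma;w_D)\le\sum_{v\in D}\mathrm I(\sigma;w_v\mid w_{<v}).$$
The sum over all $v$ is at most $s$, so the left side has mean at most $s/K$. Apply the inequalities of Pinsker and Jensen. ∎

### 4.2. Streaming Sensitivity Estimation

#### 4.2.1. Norm sensitivity

Define
$$G_E^p=\max_b\Big(\sum_{y\equiv b}g_E(y)^2\Big)^{1/2},\qquad W_E^p=\max_b\prod_{i\in E}\|R_i[b]\|_2 .$$
The first quantity stands in for $T_E$. The second bounds the error of estimating the first.

Let $K=C_1s$ for a large constant $C_1$. Split a relation with at most $N$ tuples into dyadic classes of multiplicity, and apply Lemma 4 to each class. We call the resulting sub-bags *pieces*. Let $L=O(K^r\log^2N)$ be a data-independent bound on their number. Set
$$\eta=(\epsilon/(sL))^m,\qquad \ell=\lceil C\eta^{-4}\log u\rceil,\qquad NS=\min_{p\in\mathcal P}\langle G^p+\eta W^p\rangle .$$

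**Algorithm 1 (Norm-SE).**

1. For every $p\in\mathcal P$ and every cell $b$, maintain the sketches of $R_i[b]$ described below.
2. Estimate all $G_E^p$ and $W_E^p$, and hence $NS$.
3. Add noise as in Lemma 1.

**Theorem 1.** For every query $q$ and every $s\ge1$, Norm-SE is $\epsilon$-DP. Its sketches are linear, and their size, update time and estimation time are $\Lambda^{O(1)}$. For every database $I$ and every streaming competitor $M$ of size $s$,
$$\mathrm{err}(\text{Norm-SE},I)\le C\,\big(\mathrm{err}^*(M,I)+1/\epsilon\big),$$
where $C$ depends only on $q$.

If all relations are private, Lemma 3(a) with $E=\emptyset$ absorbs the term $1/\epsilon$.

The proof has three steps: privacy and cost, a lower bound for $M$, and a comparison of $NS$ with that bound.

**First step.** We need the AGMS estimator [13, 14] in a form that covers cyclic joins.

**Lemma 7.** Consider a fixed join of $k$ bags in which every attribute occurs at least twice. Linear sketches with $O(\xi^{-2}\log(1/\gamma))$ counters per bag estimate its size within $\xi\prod_i\|R_i\|_2$, except with probability $\gamma$.

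*Proof.* For each pair $\{i,j\}$, take a separate $2k$-wise independent sign function $\chi_{ij}$ of the values on $X_i\cap X_j$. Put
$$Y_i=\sum_tR_i(t)\prod_{j\ne i}\chi_{ij}(t).$$
Only pairwise agreeing tuples contribute to $\mathbb E\prod_iY_i$, so this expectation is the join size. Distinct tuples give distinct monomials, so $\mathbb EY_i^2=\|R_i\|_2^2$.

A polynomial $Y$ of degree $d$ in independent signs satisfies $(\mathbb EY^{2k})^{1/k}\le(2k-1)^d\,\mathbb EY^2$ [24, Theorem 9.21]. The limited independence does not affect these moments. Hölder's inequality gives $\mathbb E\prod_iY_i^2=O(\prod_i\|R_i\|_2^2)$. Take a median of means. ∎

Clearly $G_E^p\ge T_E$, and $W^p$ is stable by the triangle inequality. In (1), the map $y\mapsto y'$ is injective on the assignments agreeing with $t$, and it sends a cell into a cell. So $G^p$ is also stable. By Lemma 2, $NS$ is a smooth bound.

Applying Lemma 7 to $R_i[b]\Join R_i[b]$ gives each squared norm within a factor $1\pm\xi$.

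Next, $\sum_yg_E(y)^2$ is the size of the *doubled join*: two copies of $\Join_{i\in E}R_i$ that share only their boundary attributes. Every attribute occurs at least twice in it. The part with $y\equiv b$ is a sum of at most $p^{2r}$ doubled joins, each copy restricted to one cell. Lemma 7 estimates each within $\xi(W_E^p)^2$. After replacing a negative total by zero, we obtain $G_E^p$ within $\sqrt\xi\,p^rW_E^p$.

With $\xi=c(\beta\eta/p_{\max}^r)^2$, every $G_E^p+\eta W_E^p$ is estimated within a factor $e^\beta$. Hence so is $NS$. There are $\Lambda^{O(1)}$ applications of Lemma 7, and $O(\log u+\log\Lambda)$ repetitions give the total failure probability required by Lemma 1. This proves privacy and the cost bounds, and gives error $O((NS+1)/\epsilon)$.

#### 4.2.2. Optimality

**Second step.** Fix $n$ items, each a block of tuples, and a power of two $t$. The *plain stream* has $t$ segments. Each item independently chooses a uniform segment, and appears there with probability $1/2$. Within a segment, items appear in index order. The stream *spiked at $j$* is the same, except that item $j$ appears in every segment.

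**Lemma 8** (after [22, 23]). Consider a deterministic streaming algorithm of size $s$. Averaged over $j$, its final states on the plain stream and on the stream spiked at $j$ have total variation distance $O(t\sqrt{s/n})$.

*Proof.* Give each segment to a player. The players simulate the algorithm with a transcript $\Pi$ of at most $ts$ bits. Let $D_j$ be the segment of item $j$ and $B_j$ its presence bit. By independence, $\sum_j\mathrm I(B_j;\Pi\mid D)\le ts$.

Fix $j$ and $D_{-j}$, and treat the other presence bits as private coins of their players. Let $\Pi_x$ be the transcript distribution when $x\in\{0,1\}^t$ indicates which players hold item $j$. We use two published facts about the Hellinger distance $h$:

- Given $D_j=k$, the information about $B_j$ is at least $h^2(\Pi_{\mathbf 0},\Pi_{e_k})$ [22].
- Every private-coin protocol satisfies $h^2(\Pi_{\mathbf 0},\Pi_{\mathbf 1})=O(\kappa)$, with an absolute constant, where $\kappa=\sum_kh^2(\Pi_{\mathbf 0},\Pi_{e_k})$ [23].

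By the first fact, $\kappa$ has mean at most $t^2s/n$ over $j$ and $D_{-j}$. Total variation is at most $\sqrt2\,h$. So, by the second fact, $\Pi_{\mathbf 0}$ and every $\Pi_{e_k}$ lie within $O(\sqrt\kappa)$ of $\Pi_{\mathbf 1}$. The plain stream gives a mixture of the former, and the spiked stream gives $\Pi_{\mathbf 1}$. Apply Jensen's inequality. ∎

**Lemma 9.** Let $E\in\mathcal E$. For $i\in E$, let $F_i$ be a $K$-spread set of $n_i$ tuples, each of multiplicity at least $f_i$ in $R_i$. If the cores are consistent, every streaming competitor of size $s$ satisfies
$$\mathrm{err}^*(M,I)\ge c\prod_{i\in E}f_i\sqrt{n_i/s}.$$

*Proof.* By Lemma 5, we may shrink each $F_i$ by a constant factor so that different sets have disjoint petal values, none of them a core value. The sets remain $aK$-spread, and we keep the name $n_i$ for their sizes. Let $t_i$ be the largest power of two not exceeding $\max(1,c_1\sqrt{n_i/s})$, for a small constant $c_1$.

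Draw $z\in[u]^V$ uniformly. We define two random databases, in which the relations outside $E$ are empty.

- In $J_0$, the core value on attribute $A$ is named $z_A$, and petal values receive independent uniform names. Relation $i$ is the plain stream with $t_i$ segments, whose items are $f_i$ copies of a tuple of $F_i$. If $t_i=1$, simply include all items.
- In $J_1$, additionally choose $v_i\in F_i$ uniformly for each $i$. Name its petal values by the corresponding coordinates of $z$. If $t_i>1$, spike the stream at $v_i$.

Names in $J_0$ collide with probability at most $r(mN)^2/u\le\rho/4$. Otherwise $J_0\sqsubseteq I$. In $J_1$, relation $i$ has at most $2N$ tuples, including $f_it_i$ copies of $z|_{X_i}$. So $T_E(J_1)\ge\prod_if_it_i$.

Fix the seed. Given $z$, the summaries are independent in each experiment. Their joint distance is therefore at most the sum over $i$ of the distances between the two laws of $(z,\sigma_i)$.

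To bound one term, condition on the coordinates of $z$ other than the petal attributes of $F_i$. The second experiment can be generated by naming all petal values independently, choosing $v_i$, and reading the remaining coordinates of $z$ from $v_i$. Now make two changes.

1. Remove the spike. By Lemma 8, applied to each fixed naming, this costs $O(c_1)$ in total variation.
2. Replace the coordinates read from $v_i$ by independent ones. By Lemma 6, with the stream's coins fixed, this costs at most $\sqrt{s/(aK)}$.

The result is the first experiment. For small $c_1$ and large $C_1$, the total distance is at most $\rho/4$, and Lemma 3(b) applies. ∎

**Third step.** Split the relations of $I$ into pieces. Let $\Phi_E$ be the largest product of $\ell_2$ norms of pieces with consistent cores, one piece for each $i\in E$. Put $\Phi_E=0$ if there is no such choice. A piece with $n$ distinct tuples and multiplicities in $[f,2f)$ has norm at most $2f\sqrt n$. So Lemma 9 gives
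$$\Phi_E\le Cs^{m/2}\,\mathrm{err}^*(M,I).\tag{2}$$

A join in which every attribute occurs at least twice has size at most the product of the $\ell_2$ norms of its relations [25]. Expand $g_E$ over the choices of pieces. Inconsistent choices contribute nothing. Applying this inequality to the doubled join of each consistent choice gives $\|g_E\|_2\le L^m\Phi_E$.

Choose $p\in\mathcal P$ uniformly. There are at most $mrL$ core values. With probability greater than $1/2$, no two distinct core values of an attribute are congruent. In that case, pieces meeting a common cell have consistent cores, so
$$W_E^p\le L^m\Phi_E .$$

Let $\kappa_E$ be the sum of $g_E(y)^2g_E(y')^2$ over ordered pairs $y\ne y'$ with $y\equiv y'$. Its mean is at most $\|g_E\|_2^4(\log u)/\ell$. By Markov's inequality, with probability at least $1/2$ we have $\kappa_E\le\eta^4\|g_E\|_2^4$ for all $E$.

The mass $\mu=\sum_{y\equiv b}g_E(y)^2$ of a cell satisfies $\mu^2\le T_E^2\mu+\kappa_E$. Hence $\mu\le T_E^2+\sqrt{\kappa_E}$, and
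$$G_E^p\le T_E+\eta L^m\Phi_E .$$

Some prime has both properties. For that prime, (2) and the choice of $\eta$ give
$$G_E^p+\eta W_E^p\le T_E+C\epsilon^m\,\mathrm{err}^*(M,I).$$
Therefore
$$NS/\epsilon\le C\sum_{E\in\mathcal E}\epsilon^{-(m-|E|)}T_E+C\,\mathrm{err}^*(M,I).$$
By Lemma 3(a), each term of the sum is $O(\mathrm{err}(M,I))$. This proves Theorem 1. ∎

### 4.3. Offline Sensitivity Estimation

An offline competitor detects every spike. It may also store spectra, degree information, or the outcome of any structural test on a relation. Matching it requires a different statistic.

**Definition 3.** The incidence graph of $q$ joins each relation to its attributes. The query is *residually acyclic* if, for every $i\in P$, deleting the attributes $X_i$ from this graph leaves a forest.

#### 4.3.1. Box sensitivity

A *shape* is a vector $k=(k_A)_{A\in V}$ of powers of two, each at most $6N$. It *fits* $E$ if $k_A=1$ whenever $A$ is not internal to $E$. A box has shape $k$ if $|D_A|\le k_A$ for all its sides.

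Let $B_i(b,k)$ be the largest number of tuples of $R_i[b]$, counted with multiplicity, in a box of shape $k$. Define
$$H_E^p=\max_b\ \max_{k\text{ fits }E}\ \frac{\prod_{i\in E}B_i(b,k)}{\prod_Ak_A^{d_A-1}},\qquad BS=p_{\max}^r(\log N)^{C}\min_{p\in\mathcal P}\langle H^p\rangle .$$
The number of primes $\ell=\Lambda^{O(1)}$ is fixed in the third step below.

**Algorithm 2 (Box-SE).**

1. Store $B_i(b,k)$ for all primes in $\mathcal P$, all cells and all shapes.
2. Evaluate $BS$ from these tables.
3. Add noise as in Lemma 1.

**Theorem 2.** Let $q$ be residually acyclic. Box-SE is $\epsilon$-DP, and its size and estimation time are $\Lambda^{O(1)}$. For every database $I$ and every offline competitor $M$ of size $s$,
$$\mathrm{err}(\text{Box-SE},I)\le\Lambda^{O(1)}\big(\mathrm{err}^*(M,I)+1\big).$$

The tables contain densest-subgraph values. We compute them by exhaustive search, and claim no efficient construction.

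**First step.** We show that $BS$ is a smooth bound.

**Lemma 10.** The family $H^p$ is stable. If $q$ is residually acyclic, then $T_E\le p^r(\log N)^CH_E^p$ for all $E\in\mathcal E$.

*Proof.* An insertion into $R_i$ raises each $B_i(b,k)$ by at most 1. Given $k$ fitting $E$, obtain $k'$ by setting its coordinates in $X_i$ to 1. Then $k'$ fits $E-i$. Slicing boxes gives
$$B_j(b,k)\le B_j(b,k')\prod_{A\in X_i\cap X_j}k_A .$$
Each $A\in X_i$ with $k_A>1$ occurs in exactly $d_A-1$ relations of $E-i$. These factors cancel against the denominator, so $H_E^p$ grows by at most $H_{E-i}^p$.

For the second claim, assume $T_E>0$. Fix boundary values attaining $T_E$, and a cell containing $n\ge T_E/p^r$ of the corresponding results. Treat copies of a tuple as distinct, and choose one of these results uniformly. Let $\mu_i$ be the distribution of its tuple from $R_i$, and $\mu_A$ that of its value on an internal attribute $A$.

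The relations of $E$ and the internal attributes form a forest. Given the value of $A$, the $d_A$ branches at $A$ are independent. So every result, with tuples $t_i$ and values $v_A$, satisfies
$$\frac1n=\frac{\prod_{i\in E}\mu_i(t_i)}{\prod_{A\text{ internal}}\mu_A(v_A)^{d_A-1}}.\tag{3}$$

Round $1/\mu_i(t_i)$ and $1/\mu_A(v_A)$ up to powers of two $n_i$ and $k_A$. There are $D=(\log N)^{O(1)}$ possible outcomes. Fix one of probability at least $1/D$, and set $k_A=1$ on the other attributes.

The results with this outcome use at most $k_A$ values of $A$, since each has probability at least $1/k_A$. They use at least $n_i/(2D)$ tuples of $R_i$, since each has probability less than $2/n_i$. Hence $B_i(b,k)\ge n_i/(2D)$, and (3) gives
$$n\le CD^m\,\frac{\prod_iB_i(b,k)}{\prod_Ak_A^{d_A-1}}.$$
Any $k_A>6N$ can be lowered to a power of two in $[3N,6N]$ without changing the numerator. ∎

Lemmas 1 and 2 now give privacy and error $O((BS+1)/\epsilon)$.

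#### 4.3.2. Optimality

**Second step.** A flower has *weight* $\theta$ in $R_i$ if its box always contains at least $\theta$ tuples of $R_i$. Again let $K=C_1s$ for a large constant $C_1$.

**Lemma 11.** Let $k$ fit $E\in\mathcal E$. Suppose each $R_i$, $i\in E$, has a $K$-spread flower of shape $k$ and weight $\theta_i>0$, and that the cores are consistent. Then every offline competitor of size $s$ satisfies
$$\mathrm{err}^*(M,I)\ge c\,\frac{\prod_{i\in E}\theta_i}{\prod_Ak_A^{d_A-1}}.$$

*Proof.* Let $\nu_i$ draw a box from flower $i$, and then a uniform tuple of $R_i$ in that box. Apply Lemma 5. Let $R_i'$ consist of the tuples that extend the core and have all petal values in $U_i$. Leave the relations outside $E$ empty.

The fraction of a box's tuples lying in $R_i'$ has mean at least $a$. It is therefore at least $a/2$ with probability at least $a/2$. Condition on this event, and intersect the petal sides with $U_i$. The flower is now $(aK/2)$-spread and has weight $a\theta_i/2$ in $R_i'$.

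Draw one box from each flower. Give attribute $A$ a set of $k_A$ *slots*. Map each side on $A$ injectively into these slots, sending core values to the first slot.

Suppose the petal sides are mapped independently and uniformly. Then any choice of one tuple per box lands in a common slot of $A$ with probability at least $k_A^{1-d_A}$, independently over attributes. So some choice of maps aligns at least
$$\tau=\frac{\prod_i(a\theta_i/2)}{\prod_Ak_A^{d_A-1}}$$
combinations of tuples. Fix such maps as a function of the boxes.

Give the slots independent uniform names $z$, and name the values of the $R'_i$ in two ways.

- In $J_0$, core values take the names of their slots, and all other values receive independent uniform names.
- In $J_1$, the petal values of the chosen boxes also take the names of their slots.

As before, $J_0\sqsubseteq I$ with probability at least $1-\rho/4$. Each boundary attribute has a single slot, so $T_E(J_1)\ge\tau$.

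Given the seed, the boxes and $z$, the summaries are independent in each experiment. Given also the names of the core of relation $i$, the distance between the two laws of $(z,\sigma_i)$ is the quantity $\Delta(D)$ of Lemma 6, where $D$ is the set of petal values of box $i$. After averaging over the boxes, the total distance is at most $m\sqrt{2s/(aK)}\le\rho/4$. Apply Lemma 3(b). ∎

**Third step.** A relation can have very many heavy boxes. A short list of flowers accounts for all of them.

**Lemma 12.** Fix a relation $R$ with at most $N$ tuples, a shape $k$ and $\theta\ge1$. There is a list of $O(K^r\log N)$ flowers, each $K$-spread, of shape $k$ and of weight $\theta/K^{O(1)}$, with the following property. Every box of shape $k$ containing at least $\theta$ tuples of $R$ contains a tuple that extends one of the listed cores.

*Proof.* Take such a box, and put $K'=8r(2K)^{2r}$. By Lemma 4, it contains a $K'$-spread sub-bag of $w\ge\theta/K'^r$ tuples. Shrink the core sides to the core values, and keep each value of the other sides independently with probability $1/(2K)$.

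The number of surviving tuples of the sub-bag has mean at least $w(2K)^{-r}$ and variance at most $rw^2/K'$. By Chebyshev's inequality, it reaches half its mean with probability at least $1/2$. Conditioning on this event gives a $K$-spread flower of weight $\theta/K^{O(1)}$.

Collect the cores obtained from all such boxes, keeping one flower for each, and group them by their sets of attributes. Each group has at most $N$ members. Partition it into $K$-spread sets by Lemma 4.

For each part, choose a uniform member and then a box from that member's flower. This is a $K$-spread flower whose core is the core of the part. These flowers form the list. ∎

Form the lists for all relations of $I$, all shapes, and all powers of two $\theta\le N$. The number of their core values has a data-independent bound $h=\Lambda^{O(1)}$. Take $\ell=\lceil h^2\log u\rceil+1$. Then some $p\in\mathcal P$ separates all distinct core values of each attribute.

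Fix this $p$, a set $E\in\mathcal E$ with $H_E^p>0$, and a pair $(b,k)$ attaining $H_E^p$. Each $B_i(b,k)$ is attained by a box inside the cell $b$. Apply Lemma 12 with $B_i(b,k)$ rounded down to a power of two. It supplies a listed flower of weight $B_i(b,k)/K^{O(1)}$ whose core is congruent to $b$.

By the choice of $p$, these cores are consistent. Lemma 11 gives $H_E^p\le K^{O(1)}\,\mathrm{err}^*(M,I)$. All the other factors in $BS$ are $\Lambda^{O(1)}$, which proves Theorem 2. ∎

#### 4.3.3. Queries with a residual cycle

**Theorem 3.** Suppose $q$ is not residually acyclic, and let $\epsilon=1$. For every offline competitor $M'$ of size at most $N^{1/8}$, there are a database $I$ and a $1$-DP offline sketch mechanism $M$ of size $O(\log N)$ such that
$$\mathrm{err}(M',I)\ge N^{1/9}\big(\mathrm{err}^*(M,I)+1\big).$$

*Proof.* For some $i_0\in P$, the incidence graph has a cycle avoiding $X_{i_0}$. Take a shortest one. Number its relations $R_1,\dots,R_h$ and its attributes $A_1,\dots,A_h$, so that $A_j,A_{j+1}\in X_j$ cyclically. By minimality, no relation contains more than two of these attributes.

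Let $n=\lfloor\sqrt N\rfloor$. Given $F_1,F_2\subseteq[n]^2$, build a database as follows.

- Cycle attributes range over $[n]$, and all other attributes take a single value.
- $R_1$ is $F_1$, $R_2$ is the transpose of $F_2$, and $R_3,\dots,R_h$ are identity matchings.
- Every other relation contains all possible tuples.

Then $T_{[m]-i_0}=|F_1\cap F_2|$.

Let each $F_j$ contain each pair independently with probability $n^{-1/2}$. Call $(F_1,F_2)$ *good* if all degrees are at most $2\sqrt n$, and $F_1$ shares at most $3n\log n$ pairs with every row and column permutation of $F_2$. Each such overlap is binomial with mean $n$, and exceeds $3n\log n$ with probability at most $2^{-3n\log n}$. There are $(n!)^2$ permutations. With a Chernoff bound for the degrees, the pair is good with probability $1-o(1)$.

*The noise of $M'$.* Let $s'=N^{1/8}$ and $K=Cs'$. Choose $D\subseteq[n]^2$ by including each pair with probability $1/K$. Consider a second experiment in which $F_1$ and $F_2$ use the same random bits on $D$. There $|F_1\cap F_2|\ge n^{3/2}/(2K)$ with probability $1-o(1)$.

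Given the seed, $D$ and the shared bits, the two summaries are independent. By Lemma 6, their joint law is within $2\sqrt{s'/K}\le\rho/4$ of its law in the first experiment. Lemma 3(a) therefore yields a good pair whose database $I$ satisfies
$$\mathrm{err}(M',I)\ge cn^{3/2}/s'.$$

*The mechanism $M$.* Call a relation *regular* if it is an injectively renamed sub-relation of the corresponding relation of $I$. We claim that if all relations are regular, each under its own renaming, then $T_E\le\tau:=4n\log n$ for every $E\subseteq[m]$.

A result is determined by its values on the cycle attributes. If $E$ contains the whole cycle, the results inject into an overlap of $F_1$ with a permuted $F_2$. Otherwise, follow the cycle from the fixed boundary values. Crossing $R_1$ or $R_2$ offers at most $2\sqrt n$ choices, and crossing a matching offers at most one. This gives at most $4n$ results, and proves the claim.

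The summary of $R_j$ is the least number $e_j$ of deletions that makes it regular. The sum $e=\sum_je_j$ changes by at most 1 between neighbors. By (1), restoring $e_j$ tuples multiplies $\max_ET_E$ by at most $1+e_j$. So $\tau(e+m/\beta)^m$ is a smooth bound, and Lemma 1 turns it into a mechanism $M$.

Every $J\sqsubseteq I$ has $e=0$, so $\mathrm{err}^*(M,I)=O(n\log n)$. The ratio of the two errors is $\Omega(N^{1/8}/\log N)$. ∎

## 5. Comparison with Existing Sensitivities

### 5.1. Streaming sketches and ES

In the experiments of [1], sketching gave less noise than ES. No small streaming sketch has this advantage on all databases.

**Corollary 1.** Let $q$ be connected and $\epsilon$ constant. Suppose each relation has $N\ge Cs$ tuples and repeats no value. Then ES and RS give noise $O(1)$, while every streaming competitor of size $s$ has
$$\mathrm{err}^*(M,I)=\Omega\big((N/s)^{(m-1)/2}\big).$$

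*Proof.* All maximum frequencies are 1, which gives the first claim. Each relation is $N$-spread with empty core. Apply Lemma 9 with $E=[m]-i$ for some $i\in P$. ∎

### 5.2. Offline sketches and ES

**Example 2.** Consider $R_1(A)\Join R_2(A,B)\Join R_3(B,C)\Join R_4(C)$, with only $R_1$ private and $\epsilon$ constant. Let $R_2$ be a star with one value of $A$ and $\sqrt n$ values of $B$. Let $R_4$ hold $\sqrt n$ distinct values, and let $R_3$ be a random subset of $[n]^2$ of density $n^{-1/2}$.

With high probability, ES is $\Theta(n)$. Degrees explain this value: disjoint complete $\sqrt n\times\sqrt n$ blocks have the same degrees up to constant factors, and can give local sensitivity $n$.

By a Chernoff and union bound, every $k\times k'$ box of $R_3$ holds $O(kk'/\sqrt n+(k+k')\log n)$ tuples with high probability. Hence
$$H^p_{\{2,3,4\}}\le\max_{k,k'}\ \min(k,\sqrt n)\min(k',\sqrt n)\cdot O\Big(\frac1{\sqrt n}+\frac{\log n}k+\frac{\log n}{k'}\Big)=O(\sqrt n\log n).$$
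For a domain of polynomial size, Box-SE thus achieves noise $\sqrt n\,(\log n)^{O(1)}$ from summaries of polylogarithmic size.

### 5.3. Join size bounds

The results also apply without privacy. Call a sketch estimator $Z\ge0$ *pessimistic* if $\Pr[Z\ge Q(I)]\ge2/3$ on every database.

**Corollary 2.** The size and optimality guarantees of Theorem 1 hold for pessimistic estimators of any join, with $\mathbb EZ$ in place of the noise. Those of Theorem 2 hold whenever the incidence graph is a forest.

*Proof.* Take $\epsilon=1$ and the single set $E=[m]$, so that $T_E=Q$. Lemma 3(a) now holds by assumption, and hence so do Lemmas 9 and 11. In the streaming case, output $e^\beta$ times the estimate of $\min_p(G_E^p+\eta W_E^p)$, capped at $S_{\max}$. In the offline case, output $p_{\max}^r(\log N)^C\min_pH_E^p$. The third step of each proof is unchanged. ∎

## 6. Conclusion

For calibrating noise from per-relation summaries, hashed AGMS sketches are instance-optimal among streaming sketches for every join without self-joins. Hashed box weights are instance-optimal among all summaries when the query is residually acyclic, and no small summary is when it is not.

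The polynomial overheads have large exponents that depend on the query. In particular, Theorem 2 is informative only when $s$ is at most a small power of $N$. Reducing these exponents, finding the best summary that can be built in polynomial time, and handling self-joins remain open.

## References

[1] M. Zhang, X. Liu, L. Yin, Sensitivity estimation for differentially private query processing, arXiv:2304.09546, 2023.

[2] N. Johnson, J. P. Near, D. Song, Towards practical differential privacy for SQL queries, PVLDB 11, 2018.

[3] W. Dong, K. Yi, Residual sensitivity for differentially private multi-way joins, SIGMOD, 2021.

[4] W. Dong, K. Yi, A nearly instance-optimal differentially private mechanism for conjunctive queries, PODS, 2022.

[5] K. Nissim, S. Raskhodnikova, A. Smith, Smooth sensitivity and sampling in private data analysis, STOC, 2007.

[6] W. Dong, J. Fang, K. Yi, Y. Tao, A. Machanavajjhala, R2T: Instance-optimal truncation for differentially private query evaluation with foreign keys, SIGMOD, 2022.

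[7] T. Dick, A. Kulesza, Z. Sun, A. T. Suresh, Subset-based instance optimality in private estimation, ICML, 2023.

[8] D. Nguyen, M. Halappanavar, V. Srinivasan, A. Vullikanti, Faster approximate subgraph counts with privacy, NeurIPS, 2023.

[9] J. Blocki, E. Grigorescu, T. Mukherjee, S. Zhou, How to make your approximation algorithm private, RANDOM, 2023.

[10] J. Tětek, Additive noise mechanisms for making randomized approximation algorithms differentially private, arXiv:2211.03695.

[11] Y. Qiu, X. Xiao, Y. Yang, DP-S4S: Accurate and scalable select-join-aggregate query processing with user-level differential privacy, SIGMOD, 2026.

[12] R. Pagh, S. Sejer, A fast Gaussian mechanism under continual observation, with applications, arXiv:2606.11760.

[13] N. Alon, P. B. Gibbons, Y. Matias, M. Szegedy, Tracking join and self-join sizes in limited storage, PODS, 1999.

[14] A. Dobra, M. Garofalakis, J. Gehrke, R. Rastogi, Processing complex aggregate queries over data streams, SIGMOD, 2002.

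[15] S. Ganguly, M. Garofalakis, R. Rastogi, Processing data-stream join aggregates using skimmed sketches, EDBT, 2004.

[16] W. Cai, M. Balazinska, D. Suciu, Pessimistic cardinality estimation: Tighter upper bounds for intermediate join cardinalities, SIGMOD, 2019.

[17] K. Deeds, D. Suciu, M. Balazinska, W. Cai, Degree sequence bound for join cardinality estimation, ICDT, 2023.

[18] M. Abo Khamis, V. Nakos, D. Olteanu, D. Suciu, Join size bounds using $\ell_p$-norms on degree sequences, PODS, 2024.

[19] PartBound: Optimizing shared partitions for cardinality bounds, arXiv:2612.45119.

[20] R. Alweiss, S. Lovett, K. Wu, J. Zhang, Improved bounds for the sunflower lemma, Annals of Mathematics 194, 2021.

[21] A. Kupavskii, D. Zakharov, Spread approximations for forbidden intersections problems, Advances in Mathematics 445, 2024.

[22] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar, An information statistics approach to data stream and communication complexity, JCSS 68, 2004.

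[23] T. S. Jayram, Hellinger strikes back: A note on the multi-party information complexity of AND, RANDOM, 2009.

[24] R. O'Donnell, Analysis of Boolean Functions, Cambridge University Press, 2014.

[25] E. Friedgut, Hypergraphs, entropy, and inequalities, American Mathematical Monthly 111, 2004.
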